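# How Far Is Noisy Data from a Metric Graph?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Metric graph reconstruction assumes that the input is an $(\varepsilon,R)$-approximation of some metric graph. We ask how hard it is to find the least such $\varepsilon$, and a graph that nearly attains it, when the graph is unrestricted. For $n$ points, the usual neighborhood graph is within a factor $O(\sqrt n)$ of the optimum and can be that far off. We achieve a factor $O((\log n)^{\lambda})$ in polynomial time for every $\lambda>0$, and a factor $20$ in time $n^{O(\log n)}$. Under the Exponential Time Hypothesis, we prove that no constant factor is achievable in polynomial time. More precisely, the time needed for a fixed factor $\alpha\ge 20$ is $n^{(\log n)^{\Theta(1/\alpha)}}$.

**Keywords.** Metric graph, Gromov-Hausdorff distance, approximation algorithm, Exponential Time Hypothesis

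## 1. INTRODUCTION

### Motivation

Aanjaneya, Chazal, Chen, Glisse, Guibas and Morozov [1] model filamentary data by a metric space $\mathbb Y$ whose distances, up to a range $R$, agree with those of a hidden metric graph to within $\varepsilon$. Their guarantees depend on $\varepsilon$, which they note is unknown in practice. Yet the data determines a smallest noise level at which the model is true at all. We denote it by $\gamma_R(\mathbb Y)$. No reconstruction can fit the data better, however many vertices and cycles it uses.

With no restriction on the graph, the problem may look trivial, since one can join nearby data points by edges. But a metric graph includes the interior points of its edges, and these must also be close to the data. Long edges therefore create error. Short edges create error too, because the noise adds up along a path, as in Lemma 1 of [1]. We ask how much of this loss can be avoided, and at what computational cost.

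### Reconstruction Problem

Given $\mathbb Y$ and $R$, we want a metric graph of which $\mathbb Y$ is an $(\alpha\gamma_R(\mathbb Y),R)$-approximation, with $\alpha$ small. We give a family of algorithms that trade $\alpha$ against running time. We then show that, under the Exponential Time Hypothesis (ETH), the trade-off has the right form, even for algorithms that only estimate $\gamma_R(\mathbb Y)$.

### Related Work

The topology of the hidden graph can be recovered when its features are large compared with the noise [1, 13, 14]. The metric guarantee in [1] is multiplicative, so its additive error grows with distance. Chazal, Huang and Sun [5] and Mémoli, Okutan and Wang [15] obtain additive guarantees from Reeb graphs. Their bounds grow with the first Betti number, and their input is already a geodesic space.

The standard way to turn finite data into a geodesic space is a neighborhood graph [1, 4]. It gives the factor $O(\sqrt n)$ (Section 3), the best earlier guarantee we know for our problem. We know of no earlier hardness result.

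Our algorithm combines two known ideas. First, Fefferman, Ivanov, Kurylev, Lassas and Narayanan [8, Definition 1.2 and Lemma 2.3] characterize closeness to a length space by the existence of almost straight chains. Our Lemmas 1 and 2 are a version of this with explicit constants and a range $R$. Second, Filtser and Le [9] and Le, Milenković, Solomon and Than [12] construct shortcuttings of paths with few hops and small treewidth. We use these to find the chains.

Most of our work goes into the lower bound. The treewidth lower bounds of [12] limit our particular method, whereas we must handle all algorithms. As in [2, 7], we use partial assignments to random-like pieces of a formula. Here two assignments are only forced to agree on a small, adversarially chosen part of their common domain. Lemma 7 overcomes this difficulty. Its basic step, enlarging a core until the remainder is spread out, comes from proofs of the sunflower lemma [3].

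## 2. PRELIMINARIES

Logarithms are in base 2, and $[h]=\{1,\dots,h\}$. Throughout, $(\mathbb Y,d)$ is a metric space with $n\ge2$ points. A *metric graph* $(\mathbb X,d_{\mathbb X})$ is a finite connected graph with positive edge lengths, including the points of its edges, with the shortest path distance.

*Definition 1* ([1]). Let $0<R\le\infty$. The space $\mathbb Y$ is an *$(\varepsilon,R)$-approximation* of $\mathbb X$ if there is a set $C\subset\mathbb X\times\mathbb Y$, projecting onto both factors, such that for all $(x,y),(x',y')\in C$,
$$\min(d_{\mathbb X}(x,x'),d(y,y'))\le R\ \Longrightarrow\ |d_{\mathbb X}(x,x')-d(y,y')|\le\varepsilon .$$
Points $x,y$ with $(x,y)\in C$ are called *paired*.

For $R=\infty$, the infimum of these $\varepsilon$ is the Gromov-Hausdorff distance as normalized in [1], which is twice the usual one.

*Definition 2.* Let $s,\sigma>0$. A sequence $y_0,\dots,y_M$ in $\mathbb Y$, with repetitions allowed, is an *$(s,\sigma)$-track* if
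$$d(y_i,y_j)\le (j-i+\sigma)s\qquad\text{for all } i<j. \tag{1}$$
It is a track *for the pair* $u\ne v$ if $y_0=u$, $y_M=v$ and $M=\lceil d(u,v)/s\rceil$.

**LEMMA 1.** *If $\mathbb Y$ is an $(s,R)$-approximation of a metric graph $\mathbb X$, then every pair $u\neq v$ with $d(u,v)\le R$ has an $(s,2)$-track.*

PROOF. Let $D=d(u,v)$, so that $(M-1)s<D\le Ms$. Points of $\mathbb X$ paired with $u$ and $v$ are at distance at most $D+s$. Divide a shortest path between them into $M$ equal parts by points $x_0,\dots,x_M$. Choose $y_i$ paired with $x_i$, with $y_0=u$ and $y_M=v$.

Inequality (1) is clear for $(i,j)=(0,M)$. Otherwise $j-i\le M-1$, so
$$d_{\mathbb X}(x_i,x_j)\le (j-i)(D+s)/M\le D\le R.$$
Hence $d(y_i,y_j)\le (j-i)(M+1)s/M+s\le(j-i+2)s$. □

Conversely, a finite family $\mathcal T$ of $(s,\sigma)$-tracks defines a graph $\mathbb X(\mathcal T)$. Start with the vertex set $\mathbb Y$. For each track $y_0,\dots,y_M$, add a new path $p_0,\dots,p_M$ with edges of length $s$, and join each $p_i$ to $y_i$ by an edge of length $\sigma s/2$.

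**LEMMA 2.** *Let $e\ge0$. Suppose that $\mathbb X=\mathbb X(\mathcal T)$ is connected and that $d_{\mathbb X}(u,v)\le d(u,v)+e$ for all $u,v\in\mathbb Y$ with $d(u,v)\le R$. Then $\mathbb Y$ is an $(e+(\sigma+1)s,R)$-approximation of $\mathbb X$.*

PROOF. Cut a shortest path between two points of $\mathbb Y$ at its visits to $\mathbb Y$. Each piece goes from some $y_i$ to some $y_j$ through the path added for one track. Its length is $(|i-j|+\sigma)s\ge d(y_i,y_j)$. Thus $d_{\mathbb X}\ge d$ on $\mathbb Y$.

Pair each $x\in\mathbb X$ with a nearest point $\pi x\in\mathbb Y$, which is within $(\sigma+1)s/2$ of $x$. Then $d(\pi x,\pi x')\le d_{\mathbb X}(x,x')+(\sigma+1)s$ for all $x,x'$. The other bound,
$$d_{\mathbb X}(x,x')\le d(\pi x,\pi x')+e+(\sigma+1)s,$$
follows from the hypothesis if $d(\pi x,\pi x')\le R$. It is trivial if $d_{\mathbb X}(x,x')\le R<d(\pi x,\pi x')$. □

## 3. PROBLEM DEFINITION

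The input is $R$ and the rational distance matrix of $\mathbb Y$. Define
$$\gamma_R(\mathbb Y)=\inf\{\varepsilon:\ \mathbb Y\text{ is an }(\varepsilon,R)\text{-approximation of some metric graph}\}.$$
An *$\alpha$-estimate* is a number $\hat\varepsilon$ with $\gamma_R(\mathbb Y)\le\hat\varepsilon\le\alpha\gamma_R(\mathbb Y)$. An *$\alpha$-reconstruction* is such a number together with a metric graph of which $\mathbb Y$ is an $(\hat\varepsilon,R)$-approximation.

Let $s_0$ be the length of the longest edge of a minimum spanning tree of $\mathbb Y$. Then
$$s_0\le\gamma_R(\mathbb Y)\le\operatorname{diam}\mathbb Y\le(n-1)s_0. \tag{2}$$
For the first inequality, follow a path of the graph in steps of length at most $\xi\le R$. The paired points form a chain in $\mathbb Y$ with steps at most $\varepsilon+\xi$, so $s_0\le\varepsilon+\xi$ for arbitrarily small $\xi$. For the second, use a one-point graph. We assume $R\ge s_0$, since otherwise the noise exceeds the range.

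For comparison, take $R=\infty$ and write $\gamma=\gamma_\infty(\mathbb Y)$. The Rips-Vietoris graph joins all pairs at distance at most $r$. For $r\ge4\gamma$, cutting geodesics into pieces of length about $r/2$ shows that its error is $O(r+\gamma\operatorname{diam}(\mathbb Y)/r)$. By (2), the best $r$ gives $O(\gamma\sqrt n)$.

This bound is tight. Let $\mathbb Y=[n]$ with $d(i,j)=|i-j|+1$ for $i\ne j$. Lemma 2 gives $\gamma\le2$. If $2\le r\le\sqrt n$, the diameter of the Rips-Vietoris graph exceeds that of $\mathbb Y$ by $\Omega(\sqrt n)$. If $r>\sqrt n$ and $n$ is large, more than $n$ edges have length at least $\sqrt n/2$. Two of their midpoints must be paired with the same point, and the error is again $\Omega(\sqrt n)$.

## 4. OVERVIEW OF ALGORITHM AND GUARANTEES

By Lemmas 1 and 2, it suffices to find tracks. A track must satisfy a constraint for every pair of its indices. Our algorithm enforces only the constraints on the edges of a graph $G$, supplied by Lemma 3 below. Since $G$ has small treewidth, these constraints can be solved exactly. Since any two indices are joined by a short increasing path in $G$, the other constraints hold approximately.

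**Algorithm 1** Fitting a Metric Graph

**Require:** $(\mathbb Y,d)$, $R$, and integers $k,w\ge1$ with $\binom{k+w}{k}>\log n$.

```
for s = s0, 2 s0, 4 s0, ... do
    FINDING THE TRACKS
    for all pairs u ≠ v with d(u,v) ≤ R do
        M ← ⌈d(u,v)/s⌉
        G ← the graph of Lemma 3 on {0,...,M} with parameters k, w
        Search for y_0 = u, y_1, ..., y_M = v such that
            d(y_i,y_j) ≤ (j-i+2)s for every edge i<j of G
    BUILDING THE GRAPH
    if all searches succeeded then
        T ← the sequences found, regarded as (s,4k)-tracks
        return X(T) and the number (8k+2)s
```

**THEOREM 1 (RECONSTRUCTION).** *Algorithm 1 returns a $(16k+4)$-reconstruction with $O(n^3)$ edges in time $n^{2w+O(1)}$. In particular, one can achieve:*

*i) the factor $O((\log n)^\lambda)$ in polynomial time, for every fixed $\lambda>0$;*

*ii) the factor $20$ in time $n^{O(\log n)}$, and every fixed factor $\alpha\ge20$ in time $n^{O((\log n)^{40/\alpha})}$;*

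*iii) the factor $O(\log\log n/\log\log\log n)$ in time $n^{O((\log\log n)^2)}$.*

ETH states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

**THEOREM 2 (LOWER BOUND).** *Assume ETH, and let $R=\infty$.*

*i) For every fixed integer $\alpha\ge1$, no algorithm computes an $\alpha$-estimate in time $n^{O((\log n)^{1/(700\alpha)})}$.*

*ii) For some $c>0$, no algorithm computes a $(c\log\log n/\log\log\log n)$-estimate in time $n^{O((\log\log n)^2)}$.*

Thus the exponent of $\log n$ in Theorem 1(ii) and the factor in Theorem 1(iii) are optimal up to constant factors. The factor 20 is out of reach in polynomial time under ETH, yet it is not NP-hard unless NP has quasi-polynomial algorithms.

## 5. ANALYSIS AND PROOFS

### 5.1 Choosing the constraints

The next lemma is the recursion of [9, 12] for a path. We include a proof because we also need the case of constant treewidth.

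**LEMMA 3.** *Let $k,w\ge0$ and $N<2^{\binom{k+w}{k}}$. There is a graph on $[N]$, with a tree decomposition of width at most $2w$, in which any $i<j$ are joined by an increasing path of at most $2k$ edges. Both are computable in time polynomial in $N+k+w$.*

PROOF. We use induction on $k+w$. The case $N\le1$ is trivial, and it covers $k=0$ and $w=0$. Otherwise let $B=2^{\binom{k+w-1}{k}}$, and call the multiples of $B$ *portals*. There are fewer than $2^{\binom{k+w-1}{k-1}}$ portals, and they split the other points into intervals of fewer than $B$ points.

Apply the construction with $(k-1,w)$ to the portals and with $(k,w-1)$ to each interval. Then join every point of an interval to the at most two portals bordering it. Two points of one interval are joined within it. Any other pair is joined through the portals, using at most $2+2(k-1)$ edges.

Consecutive portals are adjacent, since an increasing path joins them in the portal graph. They therefore share a bag. Add the bordering portals to every bag of an interval's decomposition, and attach it to a bag containing those portals. The width is at most $2w$. Each level of the recursion partitions the points, which gives the time bound. □

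### 5.2 Reconstructing the metric

PROOF OF THEOREM 1. We may assume $k\le\log n$, since a larger $k$ can be replaced by $\lfloor\log n\rfloor$. By (2), $M+1\le n$, so Lemma 3 applies. Each search is a binary constraint problem with domain size $n$ and treewidth at most $2w$. Dynamic programming solves it in time $n^{2w+O(1)}$ [10].

By Lemma 1, all searches succeed once $s>\gamma_R(\mathbb Y)$. By (2), the algorithm stops after $O(\log n)$ rounds, with $s\le2\gamma_R(\mathbb Y)$.

Summing the enforced inequalities along an increasing path of at most $2k$ edges gives $d(y_i,y_j)\le(j-i+4k)s$. So the sequences found are $(s,4k)$-tracks. The graph $\mathbb X=\mathbb X(\mathcal T)$ has $O(n^3)$ edges and is connected because $R\ge s_0$. If $d(u,v)\le R$, then
$$d_{\mathbb X}(u,v)\le(M+4k)s\le d(u,v)+(4k+1)s .$$
By Lemma 2, $\mathbb Y$ is an $((8k+2)s,R)$-approximation of $\mathbb X$, and $(8k+2)s\le(16k+4)\gamma_R(\mathbb Y)$.

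For the special cases, recall that $\binom{k+w}{k}$ is at least $(1+k/w)^w$ and at least $(1+w/k)^k$. For i), take $w=\lceil1/\lambda\rceil$ and $k=\lceil w(\log n)^{1/w}\rceil$. For the others take $w=\lceil k(\log n)^{1/k}\rceil$, with $k=\lfloor\alpha/20\rfloor$ in ii) and $k=\lceil\log\log n/\log\log\log n\rceil$ in iii). □

## 6. THE LOWER BOUND

Call a formula with $m$ clauses *$\eta$-far* if every assignment violates more than $\eta m$ clauses. We use the following standard consequence of the sparsification lemma [11], Dinur's quasi-linear PCP theorem [6] and degree reduction [16].

**FACT.** *There are positive integers $\Delta,C_0$ and a rational $\eta\in(0,1)$ with the following property. Consider 3-CNF formulas with $m$ clauses, each sharing variables with at most $\Delta$ others. Under ETH, no algorithm distinguishes satisfiable from $\eta$-far formulas of this kind in time $2^{O(m/\log^{C_0}m)}$.*

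**THEOREM 3 (REDUCTION).** *Let $A\ge1$ and $t\ge80(\Delta+1)/\eta$ be integers, and let $K=7A+1$. From a formula as above with $m\ge t^{30K}$, one can construct in time $2^{O(m/t)}$ a metric space $\mathbb Y$ with $t\le n\le2^{7m/t}$ such that:*

*i) if the formula is satisfiable, then $\gamma_\infty(\mathbb Y)\le2$;*

*ii) if the formula is $\eta$-far, then $\gamma_\infty(\mathbb Y)\ge A$.*

The points of $\mathbb Y$ will be partial assignments placed along a line. A satisfying assignment supplies all the tracks needed for i). Conversely, a single track from one end of the line to the other can be decoded into a nearly satisfying assignment.

### 6.1 Building the space

Set
$$\delta=t^{-9K},\qquad\theta=t^{-12K},\qquad Q=t^{4K},\qquad L=4\theta^{-Q},\qquad h=14A(L+1).$$
Since $t\ge80$ and $K\ge8$, we have $\log(h+2)\le t^{6K}$.

Given sets of clauses $S_1,\dots,S_h$, let $V_i$ be the set of variables occurring in $S_i$. For $T\subset[h]$ write $S_T=\bigcap_{i\in T}S_i$, where $S_\emptyset$ is the set of all clauses.

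**LEMMA 4.** *In time $2^{O(m/t)}$ one can find $S_1,\dots,S_h$ such that:*

*a) if $|T|\le4K$, then $(1-\delta)m\le t^{|T|}|S_T|\le(1+\delta)m$;*

*b) if $1\le|T|\le K$ and $i\in[h]\setminus T$, then at most $\eta|S_T|/16$ clauses of $S_T$ contain a variable of $V_i$.*

Random sets of density $1/t$ have these properties. Appendix A gives the proof and the derandomization.

A *label at position* $i\in[h]$ is an assignment $y:V_i\to\{0,1\}$ with the following property:

$(\ast)$ for every $T\subset[h]$ with $i\in T$ and $|T|\le K$, the assignment $y$ violates at most $\eta|S_T|/8$ clauses of $S_T$.

Add positions $0$ and $h+1$ with $V_0=V_{h+1}=\emptyset$, each having the empty assignment as its only label. Let $\mathbb Y$ consist of all pairs $(i,y)$ with $y$ a label at position $i$. Let $u$ and $v$ be the points at positions $0$ and $h+1$.

Define a graph $\Gamma$ on $\mathbb Y$ by joining distinct points $(i,y)$ and $(j,y')$ whenever $y$ and $y'$ agree on $V_i\cap V_j$. Give this edge length $|i-j|+1$. Every other point is adjacent to $u$, so $\Gamma$ is connected. Let $d$ be its shortest path metric on $\mathbb Y$.

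Since $|V_i|\le6m/t$, we have $n\le(h+2)2^{6m/t}\le2^{7m/t}$. Checking $(\ast)$ involves at most $(h+1)^K\le2^{m/t}$ sets, so the construction takes time $2^{O(m/t)}$.

If some position has no label, the formula is unsatisfiable. In that case we instead output $t$ points at mutual distance $A$, which is correct by (2). So assume that every position has a label. In particular, $n\ge t$.

### 6.2 Satisfiable formulas

**LEMMA 5.** *If the formula is satisfiable, then $\gamma_\infty(\mathbb Y)\le2$.*

PROOF. Fix a satisfying assignment and an edge $\{(i,y),(j,y')\}$ of $\Gamma$. Let $x$ be obtained from the satisfying assignment by overwriting it with $y$ on $V_i$ and with $y'$ on $V_j$.

Let $T\subset[h]$ with $1\le|T|\le K$. We claim that $x$ violates at most $\eta|S_T|/8$ clauses of $S_T$. If $i\in T$ or $j\in T$, this is $(\ast)$ for $y$ or $y'$. Otherwise it follows from Lemma 4(b), because each violated clause contains a variable of $V_i\cup V_j$.

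Hence all the pairs $(l,x|_{V_l})$, for $0\le l\le h+1$, belong to $\mathbb Y$. They are pairwise adjacent in $\Gamma$, so they form a $(1,1)$-track through both ends of our edge.

Let $\mathcal T$ contain one such track for each edge of $\Gamma$. The ends of each edge are then joined in $\mathbb X(\mathcal T)$ by a path of the same length. Lemma 2 applies with $e=0$ and $s=\sigma=1$. □

### 6.3 Extracting cores from a track

In this subsection and the next, assume that $\gamma_\infty(\mathbb Y)<A$.

**LEMMA 6.** *There are points $(i_a,y_a)\in\mathbb Y$ for $a\in[L]$, and sets $H_{ab}\subset[h]$ for $1\le a<b\le L$, such that:*

*(H1) $i_a,i_b\in H_{ab}$ and $|H_{ab}|\le K$;*

*(H2) $H_{ab}\cap H_{a'b'}=\emptyset$ whenever $b<a'$;*

*(H3) $y_a$ and $y_b$ agree on $\bigcap_{l\in H_{ab}}V_l$.*

PROOF. We have $d(u,v)=h+2$. Lemma 1 gives an $(A,2)$-track $z_0,\dots,z_M$ for $u,v$, with $14L<M$ and $MA\le h+1+A$. The distance between two points is at least the difference of their positions. Applying (1) to $(0,j)$ and $(j,M)$ therefore places the position of $z_j$ in $[(j-3)A,(j+2)A]$.

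Let $(i_a,y_a)=z_{14a}$. For $a<b$,
$$d(z_{14a},z_{14b})\le(14(b-a)+2)A\le i_b-i_a+7A .$$
Let $H_{ab}$ be the set of positions on a shortest path in $\Gamma$ between these two points. The length of a path equals its number of edges plus the total variation of its position. So this path has at most $7A$ edges, and its positions stay within $7A/2$ of $[i_a,i_b]$. They lie strictly between $(14a-7)A$ and $(14b+7)A$. This proves $H_{ab}\subset[h]$, (H1) and (H2).

A variable in $\bigcap_{l\in H_{ab}}V_l$ is assigned by every label on the path, and consecutive labels agree on it. This proves (H3). □

Let $J\subset[L]$ be nonempty. A *core* for $J$ is a pair $(a,T)$ with $a<\min J$ and $i_a\in T\subset H_{ab}$ for all $b\in J$. It is *saturated* if each $l\notin T$ belongs to $H_{ab}$ for at most $\theta|J|$ indices $b\in J$.

We will see that the labels of saturated cores agree on most of the corresponding sets $S_T$. We also need these sets to cover almost all clauses. To measure this, for a probability distribution $\mu$ on sets $T$, or on cores $(a,T)$, define
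$$\Phi(\mu)=\mathbb E\,t^{|T\cap T'|},$$
where $T$ and $T'$ are drawn independently from $\mu$.

**LEMMA 7.** *There are a nonempty $J\subset[L]$ and a distribution $\mu$ on at most $Q$ saturated cores for $J$ with $\Phi(\mu)\le1+1/t$.*

PROOF. Start with $J=[L]$ and shrink it by two kinds of operation.

- *Create.* Delete the two smallest elements $b^*<a$ of $J$. Then $(a,\{i_a\})$ is a core.
- *Grow.* Given an unsaturated core $(a,T)$, choose an $l\notin T$ witnessing this, and replace $J$ by $\{b\in J:l\in H_{ab}\}$. Then $(a,T\cup\{l\})$ is a core.

Cores remain cores as $J$ shrinks, although saturation can change. While $|J|\ge4$, each operation keeps at least a fraction $\theta$ of $J$. Since $L=4\theta^{-Q}$, we have $|J|\ge4$ throughout the first $Q$ operations.

Let $\kappa=8t^3$. We define procedures $B(r)$, all acting on the same set $J$. A call to $B(r)$ either halts the whole process with the conclusion of the lemma, or returns a distribution with $\Phi\le2t^2$ on at most $\kappa^{r-1}$ cores. Each returned core $(a,T)$ has $|T|=r$, and its index $a$ was created during the call.

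The procedure $B(1)$ creates one core and returns the point mass on it, for which $\Phi=t$. The procedure $B(r+1)$ has three steps.

*Step 1.* Call $B(r)$ successively $2\kappa$ times, obtaining $\mu_1,\dots,\mu_{2\kappa}$. Sets returned by different calls are disjoint. To see this, let $(a,T)$ come from an earlier call than $(a',T')$. When $a'$ was created, $(a,T)$ was already a core and $J$ contained some $b^*<a'$. Thus $T\subset H_{ab^*}$, while $T'\subset H_{a'b}$ for some $b$. Now apply (H2).

*Step 2.* Start with all cores in the supports of the $\mu_j$ unmarked. While one of them is unmarked and unsaturated for the current $J$, apply Grow to it, record the enlarged core, and mark the original. At the end, all unmarked cores are saturated.

*Step 3.* Each $\mu_j$ gives mass at least $1/2$ to its marked cores or to its unmarked cores. Choose $\kappa$ of the $\mu_j$ for which the same alternative holds. Condition each on that alternative, which multiplies $\Phi$ by at most $4$. Let $\nu$ be the uniform mixture of the conditioned distributions. By the disjointness in Step 1,
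$$\Phi(\nu)\le1+\frac{4\cdot2t^2}{\kappa}=1+\frac1t .$$
If the chosen cores are unmarked, halt with $\mu=\nu$. If they are marked, replace each by its enlargement and return the resulting distribution. Every intersection gains at most two elements, so now $\Phi\le t^2(1+1/t)\le2t^2$. In both cases the support has at most $\kappa^r$ elements.

The maximum number $N_r$ of operations in $B(r)$ satisfies $N_1=1$ and $N_{r+1}\le2\kappa N_r+2\kappa^r$. Hence $N_r\le(4\kappa)^{r-1}$. Since $4\kappa\le t^4$, the call $B(K+1)$ performs at most $Q$ operations. It cannot return, because (H1) excludes cores with $K+1$ elements. So it halts, with a support of size at most $\kappa^K\le Q$. □

### 6.4 Decoding an assignment

For a distribution $\nu$ on sets or cores, and a clause $c$, let
$$f_\nu(c)=\mathbb E_{T\sim\nu}\big[t^{|T|}\mathbf 1(c\in S_T)\big].$$

**LEMMA 8.** *Suppose that $\nu$ is supported on subsets of $[h]$ of size at most $2K$, and that $\Phi(\nu)\le2$. Then $f_\nu(c)<1/2$ for at most a fraction $4(\Phi(\nu)-1)+16\delta$ of the clauses.*

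PROOF. Choose $c$ uniformly. Lemma 4(a) gives $\mathbb E_c f_\nu\ge1-\delta$ and
$$\mathbb E_c f_\nu^2=\mathbb E_{T,T'}\,t^{|T|+|T'|}\,\frac{|S_{T\cup T'}|}{m}\le(1+\delta)\Phi(\nu).$$
Hence $\mathbb E_c(f_\nu-1)^2\le\Phi(\nu)-1+4\delta$. Apply Markov's inequality. □

**LEMMA 9.** *If $\gamma_\infty(\mathbb Y)<A$, then some assignment violates at most $\eta m$ clauses.*

PROOF. Take $J$ and $\mu$ from Lemma 7. All cores in this proof belong to the support of $\mu$. By Lemma 8, $f_\mu(c)\ge1/2$ for all but a fraction $20/t$ of the clauses.

For two cores $(a,T),(a',T')$ and $b\in J$, put
$$P_b=(H_{ab}\setminus T)\cup(H_{a'b}\setminus T').$$
These sets have at most $2K$ elements. By saturation, each position belongs to $P_b$ for at most $2\theta|J|$ indices $b$. So for independent uniform $b,b'\in J$, the sets $P_b$ and $P_{b'}$ meet with probability at most $4K\theta$. The distribution of $P_b$ therefore has
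$$\Phi\le1+4K\theta t^{2K}\le1+\delta .$$
By Lemma 8, all but a fraction $20\delta$ of the clauses lie in $\bigcup_{b\in J}S_{P_b}$.

Call a clause $c$ *good* if $f_\mu(c)\ge1/2$ and it lies in this union for every pair of cores. The fraction of clauses that are not good is at most
$$20/t+20\delta Q^2\le40/t\le\eta/2 .$$

Define an assignment $g$ as follows. Whenever $c$ is good and $(a,T)$ is a core with $c\in S_T$, let $g$ agree with $y_a$ on the variables of $c$. The label $y_a$ assigns these variables because $i_a\in T$. Set all other variables arbitrarily.

We check that these prescriptions are consistent. Suppose a variable $\xi$ occurs in good clauses $c\in S_T$ and $c'\in S_{T'}$, possibly equal, where $(a,T)$ and $(a',T')$ are cores. Choose $b\in J$ with $c\in S_{P_b}$ for this pair of cores. Then $\xi\in V_l$ for every $l\in T\cup T'\cup P_b=H_{ab}\cup H_{a'b}$. Two applications of (H3) give $y_a(\xi)=y_b(\xi)=y_{a'}(\xi)$.

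Finally, let $W$ be the set of good clauses violated by $g$. For a core $(a,T)$, every clause of $W\cap S_T$ is violated by $y_a$. By $(\ast)$ and Lemma 4(a),
$$|W|\le2\sum_{c\in W}f_\mu(c)=2\,\mathbb E_\mu\big[t^{|T|}|W\cap S_T|\big]\le\frac\eta4(1+\delta)m\le\frac{\eta m}2 .$$
Adding the clauses that are not good gives at most $\eta m$ violations. □

Lemmas 5 and 9 prove Theorem 3.

### 6.5 Choosing the parameters

PROOF OF THEOREM 2. For an integer $\alpha\ge1$, apply Theorem 3 with $A=2\alpha+1$ and $t=\lfloor m^{1/(660\alpha)}\rfloor$. Here $K=14\alpha+8\le22\alpha$, so $m\ge t^{30K}$. In both cases below $t\to\infty$, so the theorem applies for large $m$. An $\alpha$-estimate is at most $2\alpha$ for a satisfiable formula and at least $2\alpha+1$ for an $\eta$-far one. Also, $\log n\le7m/t\le m$.

i) For fixed $\alpha$, the supposed algorithm would distinguish the two cases in total time
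$$2^{O(m^{1+1/(700\alpha)}/t)}=2^{O(m^{1-\beta})},\qquad\beta=\frac1{660\alpha}-\frac1{700\alpha}>0.$$
This contradicts the Fact.

ii) Let $c=1/(1320(C_0+2))$ and $\alpha=\lfloor2c\log m/\log\log m\rfloor$. Then $t\ge\lfloor\log^{C_0+2}m\rfloor$. Since $t\le n\le2^m$, we have $c\log\log n/\log\log\log n\le\alpha$ for large $m$. The total time would be $2^{O(m\log^2m/t)}=2^{O(m/\log^{C_0}m)}$, again contradicting the Fact. □

## 7. CONCLUSION AND FUTURE WORK

The least noise level at which data fits a metric graph can be approximated far better than by a neighborhood graph. Under ETH, a fixed factor $\alpha\ge20$ takes time $n^{(\log n)^{\Theta(1/\alpha)}}$, whether we ask for the graph or only for the number.

Two questions remain. The first is the best factor achievable in polynomial time. It is at most $O((\log n)^\lambda)$ for every $\lambda>0$ and, under ETH, at least of order $\log\log n/\log\log\log n$. The second concerns long edges. Our output may have many short cycles, so it carries no homeomorphism guarantee, and the graphs behind our hard instances have edges as short as the noise. We do not know whether error $O(\varepsilon)$ is achievable in polynomial time when, as in [1], every edge of the hidden graph is much longer than $\varepsilon$.

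## 8. REFERENCES

[1] M. Aanjaneya, F. Chazal, D. Chen, M. Glisse, L. Guibas, and D. Morozov. Metric graph reconstruction from noisy data. In *Proc. Symposium on Computational Geometry*, 2011.

[2] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[4] M. Bernstein, V. de Silva, J. Langford, and J. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

[5] F. Chazal, R. Huang, and J. Sun. Gromov-Hausdorff approximation of filamentary structures using Reeb-type graphs. *Discrete Comput. Geom.*, 53, 2015.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[7] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proc. ITCS*, 2018.

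[8] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. arXiv:1508.00674.

[9] A. Filtser and H. Le. Low treewidth embeddings of planar and minor-free metrics. In *Proc. FOCS*, 2022. arXiv:2203.15627.

[10] E. Freuder. Complexity of k-tree structured constraint satisfaction problems. In *Proc. AAAI*, 1990.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[12] H. Le, L. Milenković, S. Solomon, and C. Than. Tree-like shortcuttings of trees. arXiv:2510.14918.

[13] F. Lecci, A. Rinaldo, and L. Wasserman. Statistical analysis of metric graph reconstruction. arXiv:1305.1212.

[14] S. Majhi. Vietoris-Rips complexes of metric spaces near a metric graph. arXiv:2204.14234.

[15] F. Mémoli, O. B. Okutan, and Q. Wang. Metric graph approximations of geodesic spaces. arXiv:1809.05566.

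[16] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

[17] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37, 1988.

## APPENDIX

## A. CHOOSING THE SETS OF CLAUSES

PROOF OF LEMMA 4. Form a bipartite graph on two copies of the clause set, joining clauses that share a variable. Its maximum degree is at most $\Delta+1$, so by König's theorem it is a union of $\Delta+1$ matchings. Extend these to permutations $\tau_0,\dots,\tau_\Delta$ of the clauses.

Put each clause into each $S_i$ independently with probability $1/t$. Consider the counts
$$|S_T|\quad(1\le|T|\le4K),\qquad|S_T\cap\tau_j^{-1}(S_i)|\quad(1\le|T|\le K,\ i\notin T,\ 0\le j\le\Delta).$$
Their means are $mt^{-|T|}$ and $mt^{-|T|-1}$, respectively. Suppose every count is within a factor $1\pm\delta$ of its mean. Then a) holds. A clause of $S_T$ containing a variable of $V_i$ lies in $\tau_j^{-1}(S_i)$ for some $j$. The number of such clauses is thus at most
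$$(\Delta+1)(1+\delta)mt^{-|T|-1}\le2(\Delta+1)|S_T|/t\le\eta|S_T|/16,$$
so b) holds too.

There are at most $(\Delta+2)(h+1)^{4K}\le2^{t^{7K}}$ counts. Each count $Z$ is a sum of $m$ indicators depending on disjoint sets of the random choices. For the second kind, this uses $i\notin T$ and the injectivity of $\tau_j$. The mean $\bar Z$ is at least $mt^{-4K}$. Put
$$U_Z=(1+\delta)^{Z-\lceil(1+\delta)\bar Z\rceil}+(1-\delta)^{Z-\lfloor(1-\delta)\bar Z\rfloor}.$$
Then $U_Z\ge1$ whenever $|Z-\bar Z|>\delta\bar Z$. The usual Chernoff computation gives
$$\mathbb E\,U_Z\le2\exp(-\delta^2\bar Z/3)\le2\exp(-t^{8K}/3).$$
Hence $\mathbb E\sum_ZU_Z<1$.

Following the method of conditional expectations [17], fix the $mh$ random choices one at a time without increasing the conditional expectation of $\sum_ZU_Z$. The conditional expectation of each of the two terms of $U_Z$ factors over the $m$ indicators, so it can be computed exactly in time polynomial in $m$. At the end every $U_Z<1$, so all counts are as required. The total time is polynomial in $m$ and $2^{t^{7K}}$, which is $2^{O(m/t)}$. □
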